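# A Fourth-Power Law for Long Steps in Composite Iterative Schemes for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung's composite scheme for the variational inequality of an $\alpha$-inverse-strongly monotone mapping follows a projection step of size $\lambda<2\alpha$ by one relaxed step. We allow $m$ relaxed steps with the same $\lambda$, whose weights may be unequal but do not change from one iteration to the next. We then ask how large $m$ must be to guarantee convergence for a given $\lambda>2\alpha$. As $\lambda/\alpha\to\infty$, the answer has order $(\lambda/\alpha)^2$ on closed subspaces and order $(\lambda/\alpha)^4$ on general closed convex sets of unrestricted dimension. Below a constant times the fourth power, every choice of weights either diverges on a planar problem or stalls at a nonsolution of a problem on a cube. As an application, we prove weak convergence of the continuous forward–backward dynamics for every step size, which answers a question of Abbas and Attouch.

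## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:C\to H$ is $\alpha$-inverse-strongly monotone:
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 .$$
The set $VI(C,A)$ consists of the points $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$, and is assumed nonempty. For $\lambda>0$ and $\beta\in[0,1]$ put
$$T=P_C(I-\lambda A),\qquad T_\beta=(1-\beta)I+\beta T,\qquad \Lambda=\lambda/\alpha .$$
The fixed points of $T$ are exactly the points of $VI(C,A)$.

Iiduka and Takahashi [2] obtained strong convergence by anchoring the iterates of $ST$, where $S$ is nonexpansive. Marino and Xu [3] used a contraction and a strongly positive operator to select a fixed point that solves an optimization problem. In 2011, Jung [1] combined these ideas with an additional relaxed step. We study the following extension of his scheme for $S=I$ [1, Corollary 3.3]: $x_1\in C$ and
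$$
\begin{aligned}
y_n&=P_C\big(\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))Tx_n\big),\\
x_{n+1}&=T_{\beta_{m-1}}\cdots T_{\beta_0}\,y_n .
\end{aligned}\tag{IS}
$$
Our standing assumptions are these:

- $u\in H$, $\mu,\gamma>0$, and $f:C\to H$ is a contraction with constant $k$;
- $B$ is bounded and self-adjoint, $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$, and $\gamma k<1+\mu\bar\gamma$;
- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The mapping $Fx=x+\mu Bx-\gamma f(x)-u$ is then Lipschitz and strongly monotone. The intended limit is the unique $q\in VI(C,A)$ with
$$\langle Fq,p-q\rangle\ge0\qquad(p\in VI(C,A)).\tag{1.1}$$
If $\gamma f$ has a potential $h$, then $q$ minimizes $\frac\mu2\langle Bx,x\rangle+\frac12\|x-u\|^2-h(x)$ over $VI(C,A)$.

Jung takes $m=1$ and steps in a compact subinterval of $(0,2\alpha)$. In place of the outer projection he imposes an additive invariance condition on $C$, which closed subspaces satisfy and cubes do not.

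Later work has passed the bound $2\alpha$ in two ways. For general $A$, the iterates of $T_\beta$ converge weakly if $\lambda<4\alpha$ and $0<\beta<2-\lambda/(2\alpha)$; see [4–7]. For the associated differential equation, Abbas and Attouch [8, Remark 4.3] asked whether any restriction on the step is needed. For gradients, Grimmer [9] and Altschuler and Parrilo [10] showed that short steps can compensate for occasional long ones, and Bok and Altschuler [11] proved that the accelerated rate of [10] survives a projection. Those schedules vary the gradient step itself. In (IS), the step $\lambda$ is fixed and the weights vary.

In this paper we show that (IS) tolerates arbitrarily large $\Lambda$, and that constraints square the order of the number of relaxed steps required. On subspaces this number is $\Lambda(\Lambda-2)$, to within one. On general convex sets it lies between $c_0\Lambda^4$ and $\Lambda(\Lambda-1)^3+1$, where $c_0>0$ is absolute. The main result is the lower bound.

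To prove it, we prescribe a closed orbit and interpolate an operator through it. This general method is known [14, 15]; the new ingredient is the orbit, which uses about $\log\Lambda$ faces of a cube on successive time scales. The upper bound uses Fukushima's regularized gap function [12]. Sums of such a function and a squared distance have served before as Lyapunov functions for projected dynamics; see [13].

## 2. Preliminaries and Lemmas

We write $\tau=\lambda/(2\alpha)=\Lambda/2$.

A mapping $A$ is $\alpha$-inverse-strongly monotone exactly when $I-2\alpha A$ is nonexpansive. By the Kirszbraun–Valentine theorem, a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Thus we may assume that $A$ is defined on $H$. For this theorem and the standard facts on monotone operators used below, see [17].

**Lemma 2.1** (Xu [16]). *Suppose $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_n\chi_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup\chi_n\le0$. Then $s_n\to0$.*

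With Section 4 in mind, we state the next two lemmas for
$$T=\operatorname{prox}_{\lambda\Phi}(I-\lambda A),\qquad Z=(\partial\Phi+A)^{-1}0\ne\emptyset,\tag{2.1}$$
where $\Phi$ is proper, convex and lower semicontinuous. The indicator function of $C$ gives the previous $T$, with $Z=VI(C,A)$.

**Lemma 2.2.** *If $x_n-Tx_n\to0$ and $Tx_n\rightharpoonup z$, then $z\in Z$.*

*Proof.* The vectors $(x_n-Tx_n)/\lambda-Ax_n+ATx_n$ belong to $(\partial\Phi+A)(Tx_n)$ and tend to zero. The operator $\partial\Phi+A$ is maximal monotone, so its graph is sequentially weak–strong closed. ∎

Fix $p\in Z$ and define
$$r(x)=x-Tx,\qquad b(x)=\lambda(Ax-Ap),\qquad \nu(x)=r(x)-b(x),$$
$$\varphi(y)=\lambda\big(\Phi(y)-\Phi(p)+\langle Ap,y-p\rangle\big).$$
Then $\varphi\ge0=\varphi(p)$, and
$$\nu(x)\in\partial\varphi(Tx),\qquad \|b(x)-b(x')\|^2\le2\tau\langle b(x)-b(x'),x-x'\rangle.\tag{2.2}$$
Put
$$\psi(x)=\|r(x)\|^2-2\langle\nu(x),r(x)\rangle-2\varphi(Tx),$$
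$$G=\psi+2\varphi,\qquad V(x)=\tau^2\|x-p\|^2+\tau(\tau-1)\psi(x).$$
Up to a constant factor, $G$ is the regularized gap function.

**Lemma 2.3.** *Let $\tau\ge1$ and $\theta=\beta\tau\in(0,1]$. For $x\in H$, write $r=r(x)$ and $\nu=\nu(x)$. Then:*

(a) $V(T_\beta x)\le V(x)-\theta\big((1-\theta)\|r\|^2+\|\nu\|^2+2\tau\varphi(Tx)\big)$.

(b) $V(x)\ge\tau^2\|Tx-p\|^2+\tau\|\nu\|^2$.

(c) *If $\varphi(x)<\infty$, then $\|r\|^2\le G(x)$ and $G(T_\beta x)\le(1-\beta)G(x)+\beta\|r\|^2$.*

(d) *$G(Tx)\le(2\tau-1)^2\|r\|^2$, and for every $x'\in H$,*
$$\psi(x')\le\big((2\tau-1)\|r\|+2\tau\|x'-Tx\|\big)^2+2\|\nu\|\,\|x'-Tx\|.$$

*Proof.* By (2.2),
$$\langle r,x-p\rangle=\langle b(x),x-p\rangle+\langle\nu,Tx-p\rangle+\langle\nu,r\rangle\ge\frac{\|r-\nu\|^2}{2\tau}+\varphi(Tx)+\langle\nu,r\rangle .$$
Hence, for every $\beta\in(0,1]$ and $\theta=\beta\tau$, even if $\theta>1$,
$$
\begin{aligned}
\tau^2\big(\|x-p\|^2-\|T_\beta x-p\|^2\big)\ge{}&\theta(1-\theta)\|r\|^2+\theta\|\nu\|^2\\
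&+2\beta\tau(\tau-1)\langle\nu,r\rangle+2\tau\theta\varphi(Tx).
\end{aligned}\tag{2.3}
$$
Taking $\beta=1$ gives (b).

Let $r'=r(x')$. Insert $\varphi(Tx')\ge\varphi(Tx)+\langle\nu,x'-r'-Tx\rangle$ into the identity $\psi(x')=2\langle b(x'),r'\rangle-\|r'\|^2-2\varphi(Tx')$. Completing the square gives
$$\psi(x')\le\|b(x')+\nu\|^2-2\varphi(Tx)-2\langle\nu,x'-Tx\rangle.\tag{2.4}$$
For $e=b(T_\beta x)-b(x)$, inequality (2.2) says that $\|e+\theta r\|\le\theta\|r\|$. Thus, again for every $\beta\in(0,1]$,
$$\|b(T_\beta x)+\nu\|=\|e+r\|\le(\theta+|1-\theta|)\|r\|.\tag{2.5}$$
Since $b$ is $2\tau$-Lipschitz, (2.4) and (2.5) with $\beta=1$ give (d). For $\theta\le1$ they give
$$\psi(T_\beta x)\le\psi(x)+2\beta\langle\nu,r\rangle.\tag{2.6}$$
Together with (2.3), this proves (a). Finally,
$$G(x)-\|r\|^2=2\big(\varphi(x)-\varphi(Tx)-\langle\nu,r\rangle\big)\ge0 .$$
This identity, (2.6) and the convexity of $\varphi$ prove (c). ∎

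The last lemma handles the viscosity term by an argument in the spirit of Maingé [18].

**Lemma 2.4.** *In (IS), put $z_n=Tx_n$. Suppose there are $M>0$, $\theta\in[0,1)$ and numbers $D_n\ge\|x_n-z_n\|^2/M$ such that*
$$\|z_{n+1}-q\|^2+D_{n+1}\le\|y_n-q\|^2+\theta D_n+M\|y_n-z_n\|^2 .\tag{2.7}$$
*Then $x_n\to q$.*

*Proof.* Put $E_n=\|z_n-q\|^2+D_n$ and $a=1+\mu\bar\gamma-\gamma k>0$. The constant $M$ may increase from line to line. We have $y_n=P_C(z_n-\alpha_ng_n)$, where $g_n=Fz_n+\gamma(f(z_n)-f(x_n))$. Therefore
$$\|y_n-z_n\|\le\alpha_n\|g_n\|,\qquad \|g_n\|^2\le M(1+E_n).$$
Strong monotonicity and Young's inequality give
$$\langle g_n,z_n-q\rangle\ge\tfrac a2\|z_n-q\|^2+\langle Fq,z_n-q\rangle-MD_n .$$
Use $\|y_n-q\|\le\|z_n-q-\alpha_ng_n\|$ in (2.7). For large $n$ we obtain
$$E_{n+1}\le\big(1-\tfrac a2\alpha_n\big)E_n+\alpha_n\chi_n,\qquad \chi_n=-2\langle Fq,z_n-q\rangle+M\alpha_n-\frac{(1-\theta)D_n}{2\alpha_n}.$$
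Since $\chi_n\le aE_n/4+M$, the sequence $\{E_n\}$ is bounded.

Suppose $\chi_n\ge\varepsilon>0$ along a subsequence. Then $D_n=O(\alpha_n)$ along it, so by Lemma 2.2 a further subsequence of $\{z_n\}$ converges weakly to a point of $VI(C,A)$. By (1.1), this contradicts $\chi_n\ge\varepsilon$. Hence $\limsup\chi_n\le0$. Lemma 2.1 gives $E_n\to0$, and so $x_n\to q$. ∎

## 3. Main Results

We begin with the lower bound. Set $\beta_m=1$, the weight of the unrelaxed step, and consider the condition
$$\tau\sum_{i=0}^m\beta_i^2\le\sum_{i=0}^m\beta_i .\tag{3.1}$$

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha,\lambda>0$, let $m\ge1$, and let $\beta_0,\dots,\beta_{m-1}\in[0,1]$. Let $\{\alpha_n\}$ satisfy the standing assumptions.*

(i) *If (3.1) fails, there are data with $C=H=\mathbb R^2$ and $A$ linear for which (IS) gives $\|x_n\|\to\infty$.*

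(ii) *If (3.1) holds and $m\le c_0\Lambda^4$, there are data with $C$ a finite-dimensional cube for which (IS) gives $x_n=x_1\notin VI(C,A)$ for all $n$.*

*In both cases $B=I$ and $f$ is constant.*

The orbit in (ii) can be pictured as follows, with the weights as time increments. For most of a period it moves at a speed of order $1/\tau$, which it can sustain for a time of order $\tau^3$. The unrelaxed step moves it a distance of order $1/\tau$, and this permits $\lambda A$ to change by order one. The faces of the cube then let it keep a speed of order one long enough to restart the slow motion.

*Proof.* There are seven steps.

**Step 1. Proof of (i).** Let $U$ be the rotation through a small angle $\vartheta\ne0$, and let $A=(I-U)/(2\alpha)$. With $d=2-2\cos\vartheta$,
$$\|T_\beta x\|^2=\big(1+\beta\tau(\beta\tau-1)d\big)\|x\|^2 .$$
The product of these factors for $\beta_0,\dots,\beta_m$ is
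$$1+\tau\Big(\tau\sum\beta_i^2-\sum\beta_i\Big)d+O(d^2),$$
which exceeds $1$ for small $d$. Take $u=0$, $f=0$, $B=I$ and $x_1\neq0$, and choose $\mu>0$ with $\alpha_n(1+\mu)\ne1$ for all $n$. The viscosity step multiplies by nonzero numbers tending to $1$, so $\|x_n\|\to\infty$.

**Step 2. Notation for (ii).** Since $\beta_m=1$, condition (3.1) and the Cauchy–Schwarz inequality give
$$\tau\le\sum_{i=0}^m\beta_i\le\frac{m+1}\tau,\qquad\sum_{i=0}^m\beta_i^2\le\frac{m+1}{\tau^2}.\tag{3.2}$$
Also $m+1\le32c_0\tau^4$. We discard the zero weights, which preserves these inequalities.

Put $t_0=0$ and $t_{i+1}=t_i+\beta_i$. We call $t_0,\dots,t_m$ the *nodes*. For nodes $s<t$ and a function $X$, write $\Delta X=X(t)-X(s)$.

Set $K=4000$ and $\sigma=10^{-7}$. Four more absolute constants $\varepsilon,R,\eta,L$, with $\eta\le\varepsilon\le1$ and $L\ge2$, will be fixed in Step 6. The letters $c,M$ denote positive absolute constants independent of these four, and may change from line to line.

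We choose $c_0$ last, so $\tau$ is as large as we wish. Choose an integer $J\ge0$ such that
$$\delta=2^{-J}\sigma\in[L/\tau,\,2L/\tau).$$
Then $\delta$ is as small as we wish, and $t_m\ge\tau-1\ge1/\delta$. Define
$$\rho(t)=\sigma^{-1}+\delta^{1/2}(t+\delta)^{-3/2}.$$
This function decreases, is at most $2/\delta$, and is at most $2/\sigma$ on $[\sigma,\infty)$. For nodes $s<t$ with $s<5$, put
$$W=W(s,t)=\begin{cases}(t-s)\int_s^t\rho,&t\le8,\\ s+\delta,&t>8.\end{cases}$$

**Step 3. The first block of coordinates.** For $0\le j\le J$, let $\sigma_j=2^j\delta$ and $a_j=2^{-j/4}$, so that $\sum a_j^2<7/2$. Let $\zeta$ be the continuous function that vanishes outside $(1,6)$, equals $1$ at $2$, and is affine on $[1,2]$ and on $[2,6]$. Put
$$v_j(t)=a_j(1-t/\sigma_j)_+,\qquad w_j(t)=Ka_j^{-1}\zeta(t/\sigma_j),\qquad v_*(t)=\int_{\min\{t,4\sigma\}}^{4\sigma}\rho .$$
Then $v_jw_j=0$, and at any time at most three of the $w_j$ are nonzero. Moreover $0\le v_*\le6$, and $v_*\ge1$ on $[0,3\sigma]$.

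Define $\xi=(\xi_0,\dots,\xi_J,\xi_*)$ by the following recursions, for $0\le i\le m$:
$$
\begin{aligned}
\xi_j(t_{i+1})&=(1-\beta_i)\xi_j(t_i)+\beta_iv_j(t_i),&\xi_j(0)&=0,\\
\xi_*(t_{i+1})&=(1-\beta_i/2)\xi_*(t_i)+\beta_iv_*(t_i),&\xi_*(0)&=\xi_*(t_{m+1}).
\end{aligned}
$$
The periodicity condition has a unique solution. It satisfies $0\le\xi_*(0)\le Me^{-t_m/2}\le\delta$, because $v_*$ vanishes after time $4\sigma$. Since $\beta_m=1$ and $v_j(t_m)=0$, we have $\xi(t_{m+1})=\xi(0)$. The intended values of $\lambda A$ in these coordinates are
$$b_j=\xi_j+g_j,\quad g_j=w_j-v_j,\qquad b_*=\xi_*/2+g_*,\quad g_*=-v_* .$$

At all nodes,
$$0\le\xi_j(t)\le a_j\min\{t,1\},\qquad0\le\xi_*(t)\le\min\{\delta+6t,12\},\qquad\Delta\xi_j\ge-a_jt(t-s).\tag{3.3}$$
Left Riemann sums of a nonincreasing function dominate its integral. Using also $\prod(1-\beta_i)\ge1-\sum\beta_i$ and $1-\beta_i/2\ge e^{-\beta_i}$, we get, at nodes,
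$$\xi_j(t)\ge a_j\sigma_j/4\quad(\sigma_j\le t\le\tfrac12),\qquad\xi_*(t)\ge e^{-8}\sigma\quad(\sigma\le t\le8).\tag{3.4}$$

We claim that
$$\|\Delta b\|^2\le MW/\delta\qquad(s<5).\tag{3.5}$$
Indeed, $g_j'$ vanishes after time $6\sigma_j$, and $|g_j'|^2\le K^2\delta^{-1/2}\sigma_j^{-3/2}$. Sum over the indices with $\sigma_j\ge\max\{\delta,t/6\}$, and use $|g_*'|^2\le2\rho/\delta$. This gives $\|g'\|^2\le M\rho/\delta$ almost everywhere. For $t\le8$, (3.5) now follows from the Cauchy–Schwarz inequality and $\|\Delta\xi\|\le M(t-s)$.

For $t>8$ we have $g(t)=0$, and $\xi$ and $v$ are bounded. Each nonzero $w_j(s)$ has $\sigma_j<s$, so $w_j(s)^2\le K^22^{j/2}\le K^2s/\delta$. This proves (3.5).

**Step 4. Monotonicity of the first block.** Put
$$Q=\langle\Delta b,\Delta\xi\rangle=\sum_j(\Delta\xi_j)^2+\tfrac12(\Delta\xi_*)^2+\langle\Delta g,\Delta\xi\rangle .$$
If $s\ge5$, then $\Delta g=0$ and $Q\ge\|\Delta b\|^2$. We show that there are absolute constants $c_1,M_1>0$ such that
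$$Q\ge c_1W-M_1\delta\,\mathbf 1_{\{s<2\delta,\ t>8\}}\qquad(s<5).\tag{3.6}$$

*Case 1: $s\le2\sigma$ and $t\le8\sigma$.* Here $\xi_*/2\le25\sigma$, so
$$\Delta\xi_*\ge(\min\{t,3\sigma\}-s)-25\sigma(t-s)\ge(t-s)/12 .$$
Since $\rho$ decreases, $-\Delta v_*\ge\frac13\int_s^t\rho$. Thus $\Delta g_*\Delta\xi_*\ge W/36$.

Next, $t|\Delta v_j|\le2a_j(t-s)$. For $t\le2\sigma_j$ this follows from the Lipschitz bound on $v_j$. For $t>2\sigma_j$, either $\Delta v_j=0$ or $s<t/2$, and it follows again. By (3.3),
$$-\sum_j\Delta v_j\Delta\xi_j\ge-7(t-s)^2 .$$

If $\Delta w_j<0$, then $s>\sigma_j$, so $\Delta\xi_j\le0$ and $\Delta w_j\Delta\xi_j\ge0$. If $\Delta w_j>0$, then $\sigma_j<t<6\sigma_j$, and (3.3) gives $\Delta w_j\Delta\xi_j\ge-6K(t-s)^2$. The latter occurs for at most three indices. Since $(t-s)^2\le\sigma W$,
$$Q\ge W/36-(7+18K)\sigma W\ge W/72 .$$

*Case 2: $2\sigma<s\le4\sigma$ and $t\le8\sigma$.* From time $s$ on, every $v_j$ vanishes, and every $w_j$ and $\xi_j$ is nonincreasing. Moreover, by the definition of $w_J$ and (3.4),
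$$-\Delta w_J\ge\frac{K(t-s)}{8a_J\sigma},\qquad-\Delta\xi_J\ge(1-e^{-(t-s)})\xi_J(s)\ge\frac{a_J\sigma(t-s)}8 .$$
Also $0\le\Delta g_*\le2(t-s)/\sigma$ and $\Delta\xi_*\ge-25\sigma(t-s)$. Hence
$$Q\ge(K/64-50)(t-s)^2\ge cW .$$

*Case 3: $s\le4\sigma$ and $t>8\sigma$.* Now $g(t)=0$. Put $\Pi=\prod_{s\le t_i<t}(1-\beta_i)\le e^{-4\sigma}$. Coordinatewise, $\xi(t)\ge\Pi\xi(s)$, with equality in each coordinate for which $w_j(s)>0$. Therefore
$$Q\ge\tfrac12(\Delta\xi_*)^2+(1-\Pi)\Big(\sum_jw_j\xi_j-\sum_jv_j\xi_j-v_*\xi_*\Big)(s).$$
By (3.3), the subtracted terms total at most $40(s+\delta)$. If $s\ge2\delta$, choose $j$ with $2\sigma_j\le s\le4\sigma_j$. Then (3.4) gives
$$w_j(s)\xi_j(s)\ge Ks/32\ge80(s+\delta).$$
Consequently
$$Q\ge\tfrac12(\Delta\xi_*)^2+c(s+\delta)-M\delta\,\mathbf 1_{\{s<2\delta\}} .$$
This proves (3.6) for $t>8$. For $t\le8$ we have $\xi_*(t)\ge e^{-8}\sigma$ and $\xi_*(s)\le6(s+\delta)$. So the sum of the first two terms is bounded below by a positive absolute constant. Since $\delta$ is small and $W\le M$, (3.6) follows.

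*Case 4: $4\sigma<s<5$.* All the $v$'s vanish from time $s$ on, and $\Delta w_j\Delta\xi_j\ge0$. By (3.4),
$$Q\ge\tfrac12\big(1-e^{-(t-s)/2}\big)^2\xi_*(s)^2\ge c\min\{t-s,1\}^2\ge cW .$$

**Step 5. The slow motion.** Let $E$ be the space of complex square-integrable functions on $[-1,1]$, with the real inner product $\frac12\operatorname{Re}\int_{-1}^1 f_1\overline{f_2}\,dy$. Put
$$\omega=R\delta/\eta,\qquad\Gamma(y)=\omega^2/\tau-\mathrm i\omega y,\qquad \mathbf e(y)=1+\mathrm iy .$$
Both $\omega$ and $\omega^2(m+1)/\tau^2$ tend to zero with $c_0$, the latter being at most $32c_0(2RL/\eta)^2$. In particular $|\Gamma|^2\le2\omega^2=2\tau\operatorname{Re}\Gamma$, so
$$\|\Gamma z\|^2\le2\tau\langle\Gamma z,z\rangle\qquad(z\in E).\tag{3.7}$$
Define $p(t_0),\dots,p(t_{m+1})\in E$ by
$$p(t_m)\equiv\eta,\qquad p(t_{i+1})=(1-\beta_i\Gamma)p(t_i)\quad(0\le i\le m).$$
We claim that all these vectors have norm at most $2\eta$, and that
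$$\langle \mathbf e,\,p(t_{m+1})-p(t)\rangle\ge R\delta/4\qquad\text{for every node }t.\tag{3.8}$$

Let $x=\omega(t_m-t)$. The inequality $|\log(1-z)+z|\le|z|^2$ for $|z|\le\frac12$, together with (3.2), gives $p(t)(y)=\eta\exp(-\mathrm ixy+\mathcal E(y))$, where
$$|\mathcal E|\le\frac{\omega^2(t_m-t)}\tau+2\omega^2\sum_{t\le t_i<t_m}\beta_i^2\le\min\Big\{3\omega x,\ \frac{3\omega^2(m+1)}{\tau^2}\Big\}.$$
Thus $|\mathcal E|$ is at most an arbitrarily small multiple of $\min\{x,1\}$. This gives the norm bound at the nodes, and the bound is clear for $p(t_{m+1})=\eta(1-\Gamma)$. Next,
$$\langle \mathbf e,1-e^{-\mathrm ixy}\rangle=\frac12\int_{-1}^1(1-\cos xy+y\sin xy)\,dy\ge c\min\{x,1\}.$$
Indeed, this expression is positive on $(0,\pi]$, is asymptotic to $x/3$ at zero, and is at least $1-1/\pi-1/2$ for $x\ge\pi$. The error $\mathcal E$ is too small to change the sign, so $\langle \mathbf e,p(t_m)-p(t)\rangle\ge0$. Finally,
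$$\langle \mathbf e,p(t_{m+1})-p(t_m)\rangle=\eta(\omega/3-\omega^2/\tau)\ge\eta\omega/4=R\delta/4 .$$
This proves (3.8).

**Step 6. Closing the slow motion.** Put
$$\chi_1(t)=(3-t/\delta)_+,\qquad\chi_2(t)=\frac{(2-|t-3|)_+}{\sum_i\beta_i(2-|t_i-3|)_+}.$$
The steps starting in $[2,4]$ cover $[3,4]$, so the denominator is at least $1$. Hence $\chi_2$ is $1$-Lipschitz, vanishes outside $(1,5)$, and satisfies $\sum\beta_i\chi_2(t_i)=1$. Also $\sum\beta_i\chi_1(t_i)\le6$. Define
$$d=p(t_{m+1})-p(0)-\varepsilon\Big(\sum_i\beta_i\chi_1(t_i)\Big)\mathbf e,\qquad\tilde b(t)=\Gamma p(t)+\varepsilon\chi_1(t)\mathbf e+\chi_2(t)d,$$
$$z(0)=p(t_{m+1}),\qquad z(t_{i+1})=z(t_i)-\beta_i\tilde b(t_i).$$
By the choice of $d$, we have $z(t_i)=p(t_i)$ whenever $t_i\ge5$. In particular $z(t_{m+1})=z(0)$. Moreover $\|d\|\le M\varepsilon$ and $\|\tilde b\|\le M\varepsilon$.

We estimate $\tilde Q=\langle\Delta\tilde b,\Delta z\rangle$. If $s\ge5$, then (3.7) gives $\|\Delta\tilde b\|^2\le2\tau\tilde Q$.

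Let $s<5$ and $t\le8$. Since $|\chi_1'|\le8\rho$ and $\rho\ge1$, we have $\|\Delta\tilde b\|\le M\varepsilon\int_s^t\rho$. Also $\|\Delta z\|\le M\varepsilon(t-s)$. Hence
$$\tilde Q\ge-M\varepsilon^2W,\qquad\|\Delta\tilde b\|^2\le MW/\delta.\tag{3.9}$$

Let $s<5$ and $t>8$. Then
$$\tilde Q=\big\langle\Gamma(p(s)-p(t))+\varepsilon\chi_1(s)\mathbf e+\chi_2(s)d,\ z(s)-p(t)\big\rangle,$$
and $\|z(s)-p(t)\|\le4\eta+M\varepsilon s$. The first summand contributes at least $-MR\delta(\eta+s)$. The third vanishes for $s\le1$, and so contributes at least $-M\varepsilon^2s$. The second vanishes for $s\ge3\delta$. For $s<3\delta$ and large $R$, (3.8) gives
$$\langle \mathbf e,z(s)-p(t)\rangle\ge R\delta/4-M\varepsilon\delta\ge R\delta/8 .$$
Since $\chi_1\ge1$ on $[0,2\delta]$, we conclude that
$$\tilde Q\ge\frac{\varepsilon R\delta}8\mathbf 1_{\{s<2\delta\}}-M(\varepsilon^2+R\eta+R\delta)W,\qquad\|\Delta\tilde b\|^2\le MW/\delta.\tag{3.10}$$

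Now fix one $M$ valid in (3.5), (3.9) and (3.10), and choose the constants in this order:

1. $\varepsilon\le1$ with $M\varepsilon^2\le c_1/4$;
2. $R$ large enough for (3.10), and with $\varepsilon R\ge8M_1$;
3. $\eta\le\varepsilon$ with $MR\eta\le c_1/8$;
4. $L\ge2$ with $Lc_1\ge2M$;
5. $c_0$ so small that $MR\delta\le c_1/8$ and all earlier smallness requirements hold.

For $s<5$, the estimates (3.5), (3.6), (3.9) and (3.10) then give
$$Q+\tilde Q\ge c_1W/2,\qquad\|\Delta b\|^2+\|\Delta\tilde b\|^2\le2MW/\delta\le\tau c_1W .$$
Including the case $s\ge5$, we have shown that for every pair of nodes
$$\|\Delta b\|^2+\|\Delta\tilde b\|^2\le2\tau(Q+\tilde Q).\tag{3.11}$$

**Step 7. The operator and the cube.** Replace $E$ by the real span of the finitely many vectors $z(t_i)$ and $\tilde b(t_i)$, and fix an orthonormal basis of it. In $H=\mathbb R^{J+2}\times E$ put
$$X_i=(\xi(t_i),z(t_i))\quad(0\le i\le m+1),\qquad Y_i=(b(t_i),\tilde b(t_i))\quad(0\le i\le m).$$
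By (3.11), the assignment $X_i\mapsto X_i-Y_i/\tau$, for $0\le i\le m$, is well defined and nonexpansive. Extend it to a nonexpansive $U:H\to H$, and put $A=(I-U)/(2\alpha)$. Then $A$ is $\alpha$-inverse-strongly monotone and $\lambda AX_i=Y_i$.

Let $C$ be the cube with factors $[0,2N]$ in the coordinates $\xi_0,\dots,\xi_J$ and factors $[-N,N]$ in the others, where $N$ is large. Brouwer's theorem gives $VI(C,A)\neq\emptyset$.

The $j$th coordinate of $X_i-Y_i$ is $v_j(t_i)-w_j(t_i)$. Since $v_j,w_j\ge0$ and $v_jw_j=0$, its projection onto $[0,2N]$ is $v_j(t_i)$. The projection leaves the remaining coordinates unchanged. The recursions in Steps 3 and 6 therefore say that
$$T_{\beta_i}X_i=X_{i+1}\quad(0\le i\le m),\qquad X_{m+1}=X_0 .$$
By (3.8), $TX_m=X_0\ne X_m$, so $X_m\notin VI(C,A)$.

Take $B=I$, $\mu=\gamma=1$, $u=X_0$, $f\equiv X_0$ and $x_1=X_m$. Then $y_n=X_0$ and $x_n=X_m$ for all $n$. ∎

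The next theorem shows that the exponent $4$ is exact. Its second part is elementary and is included for comparison.

**Theorem 3.2.** *Let $\Lambda\ge2$ and $\beta_0=\dots=\beta_{m-1}=1/\Lambda$. Under the standing assumptions, the sequence generated by (IS) converges strongly to $q$ in each of the following cases:*

(i) $m>\Lambda(\Lambda-1)^3$;

(ii) *$C$ is a closed subspace and $m>\Lambda(\Lambda-2)$.*

*Proof.* We use Lemma 2.3 with $p=q$, $\beta=1/\Lambda$ and $\theta=1/2$. Put
$$z_n=Tx_n,\qquad r_n=\|r(x_n)\|,\qquad\nu_n=\|\nu(x_n)\|,\qquad\varepsilon_n=\|y_n-z_n\|.$$
Here $M$ may depend on $m$ and $\Lambda$, but not on $n$.

**Step 1. The residuals of the relaxed steps.** Let $\tilde v_i=T_\beta^iz_n$ and $G_i=G(\tilde v_i)$. By Lemma 2.3(c) and (d), the numbers $G_i$ are nonincreasing, and
$$\|r(\tilde v_i)\|^2\le G_i\le(\Lambda-1)^2r_n^2,\qquad\|r(\tilde v_i)\|^2\ge G_i+\Lambda(G_{i+1}-G_i).$$
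Summing gives
$$\sum_{i<m}\|r(\tilde v_i)\|^2\ge m\|r(\tilde v_m)\|^2-\Lambda(\Lambda-1)^2r_n^2 .$$
Now let $v_i=T_\beta^iy_n$, so that $v_m=x_{n+1}$. Since $T$ is Lipschitz, $\|r(v_i)-r(\tilde v_i)\|\le M\varepsilon_n$. Hence
$$\sum_{i<m}\|r(v_i)\|^2\ge mr_{n+1}^2-\Lambda(\Lambda-1)^2r_n^2-M\varepsilon_n(r_n+\varepsilon_n).\tag{3.12}$$

**Step 2. Proof of (i).** Lemma 2.3(a) and (b) give
$$\tau^2\|z_{n+1}-q\|^2+\tau\nu_{n+1}^2\le\tau^2\|y_n-q\|^2+\tau(\tau-1)\psi(y_n)-\frac14\sum_{i<m}\|r(v_i)\|^2 .$$
By Lemma 2.3(d),
$$\psi(y_n)\le(\Lambda-1)^2r_n^2+M\varepsilon_n(r_n+\nu_n+\varepsilon_n).$$
Put $D_n=\tau^{-2}(\tau\nu_n^2+mr_n^2/4)$. Since $4\tau(\tau-1)+\Lambda=\Lambda(\Lambda-1)$, these two estimates and (3.12) yield
$$\|z_{n+1}-q\|^2+D_{n+1}\le\|y_n-q\|^2+\frac{\Lambda(\Lambda-1)^3}mD_n+M\varepsilon_n\big(\sqrt{D_n}+\varepsilon_n\big).$$
The coefficient of $D_n$ is less than $1$. Young's inequality gives (2.7), and Lemma 2.4 applies.

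**Step 3. Proof of (ii).** Replace $A$ by $P_CAP_C$. This is still $\alpha$-inverse-strongly monotone and gives the same $T$ on $C$. Now $\nu=0$ and $\varphi=0$ on $C$, so $G=\|r\|^2$ there. By Lemma 2.3(c), $\|r(v_i)\|\ge r_{n+1}$ for $i\le m$. Sum (2.3) over the $m$ relaxed steps and the following unrelaxed step:
$$\tau^2\big(\|y_n-q\|^2-\|z_{n+1}-q\|^2\big)\ge\tfrac14\big(m-\Lambda(\Lambda-2)\big)r_{n+1}^2 .$$
Lemma 2.4 applies with $\theta=0$. ∎

For $\Lambda>2$, let $m(\Lambda)$ be the least $m\ge1$ for which some weights $\beta_0,\dots,\beta_{m-1}\in[0,1]$ make (IS) converge strongly to $q$ for all data satisfying the standing assumptions. Define $m_{\rm sub}(\Lambda)$ in the same way, with $C$ restricted to closed subspaces.

**Corollary 3.3.** *For every $\Lambda>2$,*
$$c_0\Lambda^4<m(\Lambda)\le\Lambda(\Lambda-1)^3+1,\qquad\Lambda(\Lambda-2)\le m_{\rm sub}(\Lambda)\le\Lambda(\Lambda-2)+1 .$$

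*Proof.* The upper bounds follow from Theorem 3.2, and the first lower bound from Theorem 3.1. By Theorem 3.1(i), convergence on subspaces requires (3.1). That condition implies
$$\tau(\tau-1)\le\sum_{i<m}\beta_i\tau(1-\beta_i\tau)\le m/4,$$
which is the second lower bound. ∎

**Remark 3.4.** (1) With a general nonexpansive $S$, as in [1, Theorem 3.1], no number of relaxed steps permits $\lambda\ge2\alpha$. Take $C=H=\mathbb R$, $S=-I$ and $A=I/\alpha$, and use $ST=(\Lambda-1)I$ in place of $T$. With $u=2$, $f=0$, $\mu=1$, $B=I$, $\alpha_n\le\frac12$ and $x_1=1$, all iterates are at least $1$. The only common solution is $0$.

(2) The dimension of the cube in Theorem 3.1 grows with $\Lambda$, and we have not optimized $c_0$. We make no claim about a fixed dimension, or about weights that depend on $n$.

## 4. Applications

We return to the setting (2.1), with $A:H\to H$ an $\alpha$-inverse-strongly monotone mapping. We use Opial's lemma [17]: a sequence or trajectory converges weakly to a point of a nonempty set $Z$ if its distance to each point of $Z$ converges and all its weak sequential cluster points lie in $Z$.

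**Theorem 4.1.** *Let $\lambda\ge2\alpha$ and $0<\beta<2\alpha/\lambda$. For every $x_1\in H$, the sequence*
$$x_{n+1}=(1-\beta)x_n+\beta\operatorname{prox}_{\lambda\Phi}(x_n-\lambda Ax_n)$$
*converges weakly to a point of $Z$. For every $\beta\ge2\alpha/\lambda$, this can fail.*

*Proof.* Fix $p\in Z$. By Lemma 2.3(a) and (b), $V(x_n)$ converges, and $r(x_n)$, $\nu(x_n)$ and $\varphi(Tx_n)$ tend to zero. Hence $\psi(x_n)\to0$, and $\|x_n-p\|$ converges. Lemma 2.2 and Opial's lemma give weak convergence.

For the last assertion take $\Phi=0$ and $A=I/\alpha$, so that $x_{n+1}=(1-\beta\Lambda)x_n$. ∎

**Theorem 4.2.** *For every $\lambda>0$, every solution of*
$$\dot x(t)+x(t)=\operatorname{prox}_{\lambda\Phi}\big(x(t)-\lambda Ax(t)\big)$$
*converges weakly to a point of $Z$.*

*Proof.* Decreasing $\alpha$ if necessary, we may assume $\tau\ge1$. The equation is $\dot x=-r(x)$ with $r$ Lipschitz, so its solutions are global and continuously differentiable.

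Fix $p\in Z$. Since $T$ and $\nu$ are Lipschitz and $\nu(x)\in\partial\varphi(Tx)$, the functions $\varphi\circ T$ and $V$ are Lipschitz on bounded sets. Thus
$$V(x(t+\beta))=V(T_\beta x(t))+o(\beta)\qquad(\beta\downarrow0).$$
By Lemma 2.3(a), for almost every $t$,
$$\frac d{dt}V(x(t))\le-\tau D(t),\qquad D=\|r(x)\|^2+\|\nu(x)\|^2+2\tau\varphi(Tx).$$
Lemma 2.3(b) shows that $D$ is integrable and that $Tx(t)$ is bounded. Hence
$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}\,Tx(s)\,ds$$
is bounded, and so is $\dot x$. It follows that $D$ is Lipschitz, and therefore $D(t)\to0$.

Consequently $r(x(t))\to0$ and $\psi(x(t))\to0$, so $\|x(t)-p\|$ converges. Lemma 2.2 and Opial's lemma finish the proof. ∎

**Remark 4.3.** For $\lambda>2\alpha$ we have $2\alpha/\lambda>2-\lambda/(2\alpha)$. So Theorem 4.1 enlarges the range in [4–7] and removes the restriction $\lambda<4\alpha$, provided that the backward step is a proximal mapping. Those papers also cover general maximal monotone operators, which we do not. Theorem 4.2 answers the question in [8, Remark 4.3] affirmatively.
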